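\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{float}
\usepackage[round]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\In}{\textbf{In}}
\newcommand{\Out}{\textbf{Out}}
\newcommand{\Wait}{\textbf{Wait}}
\newcommand{\Open}{\textbf{Open}}
\newcommand{\Closed}{\textbf{Closed}}
\newcommand{\Good}{\textbf{Good}}
\newcommand{\Bad}{\textbf{Bad}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\Large Patient Learning Can Select Weakly Dominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clark, Fudenberg, and He (2022) show that steady-state Bayesian learning need not respect the iterated deletion of weakly dominated strategies. We show that it can fail the first round. In a three-player game with observed terminal nodes, the share of agents in one role who play a weakly dominated strategy tends to one as agents become patient and long-lived. This holds in every steady state, at any relative rates, and for every non-doctrinaire prior whose density is within constant factors of a product density. For these priors the game and its normal form have no patiently stable outcome in common. Moreover, any finite game can be combined with an arbitrarily small, partly observed side bet, run by two added players, so that each of its Nash equilibria is patiently stable under some independent priors. In contrast, with observed terminal nodes and independent Dirichlet priors, patient stability does eliminate weakly dominated pure strategies in two-player games and in games of perfect information.
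\end{abstract}

\noindent\textbf{Keywords:} learning in games, admissibility, experimentation, equilibrium refinements

\newpage

\section{Introduction}

Models of learning in games ask which equilibria can last when inexperienced agents keep arriving and must find out for themselves how others play. \citet{CFH}, henceforth CFH, show that the answer need not agree with strategic stability \citep{KM}. The \emph{patiently stable} profiles, which are the limits of steady states as agents become long-lived and then patient, can violate forward induction and iterated weak dominance. They can also change when a game is replaced by its normal form.

The disagreement in CFH's examples is limited. Dominated strategies are used only by a vanishing share of experimenting agents, so the stable profiles they exhibit are \emph{admissible}: they give no weight to weakly dominated pure strategies. CFH also prove that this must be so when agents observe their opponents' strategies, and that learning then implies $S^\infty W$ \citep{DF} and, in simple games, backward induction.\footnote{See their Propositions 4 and 5. Our references to CFH follow the numbering of the January 2022 arXiv version.} One might therefore expect admissibility to hold in general, since long-lived agents are almost myopic for most of their lives, and a myopic agent with full-support beliefs never plays a weakly dominated strategy. We show that this is false, and identify conditions under which it is true.

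First, learning can \emph{require} weakly dominated play. Proposition \ref{prop:wait} concerns a three-player game with six terminal nodes, which all players observe. In every steady state, the share of player 1 agents who use a weakly dominated strategy tends to one as patience and lifetimes grow, at any relative rates. This holds for every non-doctrinaire prior whose density is within constant factors of a product density. The game has a unique admissible equilibrium, which is thus its only perfect, proper, or stable equilibrium, and learning rules out its outcome. Learning in the normal form selects exactly that equilibrium, so for these priors the predictions for the two forms are disjoint. The game has a payoff tie for player 1, and we make no such claim for generic payoffs.

Second, an example like this needs three players and imperfect information. Proposition \ref{prop:two} shows that with observed terminal nodes and independent Dirichlet priors, patiently stable profiles are admissible in two-player games and in games of perfect information. Independence matters here: admissibility fails in a two-player game of perfect information under a correlated prior with a smooth, strictly positive density.

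Third, once a single action is sometimes hidden, the refinement that CFH obtain from observed strategies can collapse to Nash equilibrium. Proposition \ref{prop:nash} attaches to any finite game an additively separable side bet, with an arbitrarily small stake, run by two added players who have strictly dominant strategies. Agents always observe all choices except the result of the bet. As the non-doctrinaire priors vary, the patiently stable profiles are then exactly the Nash equilibria, pure and mixed, including those that rest on incredible threats. Priors that are independent across opponents suffice, though the ones we construct are not Dirichlet.

The idea that dominated strategies can serve as experiments is due to \citet[footnote 10]{FL93} and CFH. \citet{FL06} note that an agent with correlated beliefs may experiment in one part of the tree to learn about another. \citet{FH26b} point out that she might give up payoff at a rarely reached node for this reason, and give conditions under which this does not upset subgame perfection. Our examples build on these observations. What we add is an experiment that is strictly worthwhile and yet never ends, even with independent beliefs. This differs from the survival of weakly dominated strategies under evolutionary dynamics \citep{Sam}, where the pressure against them merely fades away.

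The closest recent results are those of \citet{FH26a,FH26b}. The first paper proves that, with observed terminal nodes and priors comparable to a product of Dirichlet distributions, limits of steady states are Nash equilibria at any relative rates. Proposition \ref{prop:wait} shows that there is no prior in this class, and no choice of rates, for which ``Nash'' can be improved to ``admissible'' in our game. The second paper gives a signaling game in which learning excludes an outcome that is stable in the sense of \citet{KM}. It also shows that, in generic signaling games with independent priors, every outcome that is stable in the sense of \citet{Mertens} is a learning limit. In our game learning excludes the outcome of every admissible equilibrium, and so every Mertens-stable outcome.

\section{Informal Overview of the Learning Model}

We use CFH's version of the steady-state model of \citet{FL93} and \citet{FH18}; Section \ref{sec:model} has the details. Each player role is filled by a continuum of agents, who survive from one period to the next with probability $\gamma$, discount at rate $\delta$, and are randomly rematched every period. An agent thinks that aggregate play in the other roles is constant but does not know what it is. She starts from a full-support prior, updates it using her own matches, and experiments optimally. In a steady state, the aggregate play that agents are learning about is the play that their policies generate. A profile is patiently stable if it is a limit of steady states as $\gamma\to1$ and then $\delta\to1$.

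\section{Examples}

\subsection{An Experiment That Never Ends}\label{sec:example}

In the \emph{waiting game} of Figure \ref{fig:wait}, P1 is a customer and P3 is a manufacturer whose product may be \Good{} or \Bad. P1 can buy it (\In) or stay away (\Out). She can also \Wait{} for a trial unit from a dealer, P2, who may be \Open{} or \Closed. A bad trial unit is returned at no cost, and a good one must be kept at a price above its value.

\begin{figure}[H]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt},font=\small]
\node[dot,label=above:P1] (r) at (0,0) {};
\node (o) at (-5,-1.5) {$(0,0,0)$};
\node[dot,label=above right:P2] (w) at (3.2,-1.5) {};
\node (c) at (6,-3) {$(0,1,1)$};
\node[dot] (a) at (-2,-3) {};
\node[dot] (b) at (2,-3) {};
\node (ag) at (-3,-4.7) {$(1,0,0)$};
\node (ab) at (-1,-4.7) {$(-1,0,1)$};
\node (bg) at (1,-4.7) {$(-1,0,0)$};
\node (bb) at (3,-4.7) {$(0,0,1)$};
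\draw (r)--node[above left]{\Out}(o);
\draw (r)--node[right]{\In}(a);
\draw (r)--node[above right]{\Wait}(w);
\draw (w)--node[left]{\Open}(b);
\draw (w)--node[above right]{\Closed}(c);
\draw (a)--node[left]{\Good}(ag);
\draw (a)--node[right]{\Bad}(ab);
\draw (b)--node[left]{\Good}(bg);
\draw (b)--node[right]{\Bad}(bb);
\draw[dashed] (a)--node[above]{P3}(b);
\end{tikzpicture}
\caption{The waiting game. All players observe the terminal node.}
\label{fig:wait}
\end{figure}

\Wait{} is weakly dominated by \Out, \Open{} by \Closed, and \Good{} by \Bad. So the only admissible Nash equilibrium is (\Out, \Closed, \Bad). It is also the only profile that survives iterated admissibility.

\begin{claim}\label{claim:wait}
With uniform priors, the only patiently stable profile of the waiting game is \textup{(\Wait, \Closed, \Bad)}.
\end{claim}

This is a special case of Proposition \ref{prop:wait}. To see the idea, note that P2s always play \Closed{} and P3s always play \Bad. A patient P1 buys a number of bad units, and stops once another observation of P3 is no longer worth its price. At that point the observation is still worth something, because one good unit would make her start buying again. \Wait{} offers this observation on better terms than \In, since she pays only if the news is good.

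As she keeps finding the dealer \Closed, she becomes nearly certain that waiting will teach her nothing. But she becomes equally certain that it will cost her nothing. The cost and the benefit are both multiplied by the probability of \Open, so the comparison between them does not change. Only further observations of P3 could settle her doubts, and she never gets any. Thus her myopic loss tends to zero with age, although she plays a dominated strategy for the rest of her life.

\subsection{Invariance}

\begin{claim}\label{claim:normal}
If agents play the normal form of the waiting game and observe their opponents' strategies, then for all non-doctrinaire priors the only patiently stable profile is \textup{(\Out, \Closed, \Bad)}.
\end{claim}

This follows from Proposition 5 of CFH. As they explain, it implies that when strategies are observed, stable profiles use only strategies that survive one round of weak dominance followed by iterated strict dominance. Here the first round removes \Wait, \Open, and \Good, and the second removes \In.

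Sequential equilibrium also depends on the tree. However, all trees with a given normal form share a sequential equilibrium outcome, namely that of any proper equilibrium \citep{vD,KM}. Claims \ref{claim:wait} and \ref{claim:normal} show that learning has no such common prediction. With the same uniform priors, the two forms of the waiting game each have one stable outcome, and these outcomes give P2 and P3 different payoffs.

\section{The Learning Model}\label{sec:model}

The stage game is a finite extensive form with perfect recall and, as in CFH, no chance moves. Player $i$ has pure strategies $S_i$ and payoff function $u_i$. After each match, an agent in role $i$ sees which cell of her \emph{terminal node partition} \citep{FK} was reached. Her payoff is constant on each cell. Except in Section \ref{sec:nash}, the cells are singletons.

The agent's prior $g_i$ is a distribution over behavior strategy profiles $\theta=(\theta_h)_h$ of her opponents, where $h$ ranges over their information sets. We assume throughout that priors are \emph{non-doctrinaire}: they have densities that are strictly positive on the interior. A \emph{policy} maps personal histories to pure strategies. Agents maximize the expected sum of payoffs discounted by
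\[
\lambda=\delta\gamma,\qquad \delta,\gamma\in[0,1).
\]
For each $(\delta,\gamma)$, fix an optimal policy for each role. None of our results depends on which one is chosen.

A share $(1-\gamma)\gamma^t$ of each population has age $t$, meaning $t$ past matches. If opponents are drawn from the mixed profile $\pi_{-i}$, the share of population $i$ that plays $s_i$ is the \emph{aggregate response}
\[
R_i^{\delta,\gamma}(\pi_{-i})(s_i)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Pr\nolimits_{\pi_{-i}}[\text{the agent plays $s_i$ at age $t$}].
\]
This is a uniformly convergent series of polynomials in $\pi_{-i}$, so it is continuous. A strategy that is used at most $N$ times in any life has share at most $N(1-\gamma)$. A \emph{steady state} is a profile $\pi\in\times_i\Delta(S_i)$ with $\pi_i=R_i^{\delta,\gamma}(\pi_{-i})$ for every $i$.

\begin{definition}
Fix priors $g$. A profile is \textbf{$\delta$-stable} under $g$ if it is a limit of steady states for parameters $(\delta,\gamma_k)$ with $\gamma_k\to1$. It is \textbf{patiently stable} under $g$ if it is a limit of $\delta_j$-stable profiles with $\delta_j\to1$.
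\end{definition}

Steady states exist by Brouwer's theorem, so stable profiles exist by compactness. A pure strategy is \emph{weakly dominated} if some mixed strategy does at least as well against every pure profile of the opponents and strictly better against one.

\section{Patient Stability and Weak Dominance}

\subsection{Dominated Play in Every Steady State}

In the waiting game, P1's prior is a density $g_1(x,p)$, where $x$ is the probability of \Open{} and $p$ is the probability of \Good.

\begin{definition}
P1's prior is \textbf{boundedly correlated} if there are non-doctrinaire densities $f_0$ and $f$ such that $g_1(x,p)/(f_0(x)f(p))$ is bounded above and bounded away from zero on $(0,1)^2$.
\end{definition}

This class contains every independent non-doctrinaire prior, however it behaves near the boundary. It also contains every prior allowed by Assumption 1 of \citet{FH26a}, which is the case where $f_0$ and $f$ are Beta densities.

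\begin{proposition}\label{prop:wait}
In the waiting game, suppose P1's prior is boundedly correlated. There are $\lambda_0<1$ and $C<\infty$, depending only on this prior, such that whenever $\delta\gamma\ge\lambda_0$, every steady state has $\pi_2(\textup{\Closed})=\pi_3(\textup{\Bad})=1$,
\[
\pi_1(\textup{\Out})=0,\qquad\text{and}\qquad \pi_1(\textup{\Wait})\ge 1-C(1-\gamma)\log\frac1{1-\gamma}.
\]
Hence steady states converge to \textup{(\Wait, \Closed, \Bad)} along every sequence $(\delta,\gamma)\to(1,1)$, and this is the only patiently stable profile.
\end{proposition}

So no agent of any age plays the strategy that admissible equilibrium prescribes for P1. The proof, in Appendix \ref{app:wait}, does not require solving for the optimal policy. An agent chooses \In{} only if perfect information about $p$ would cover its cost, which limits how pessimistic she can become. Lemma \ref{lem:look} shows that at any belief within this limit, one observation of \Good{} makes a sequential test of P3 worth more than the payoff lost on the trial unit. Waiting therefore has strictly positive value at every history that occurs, while \Out{} can be optimal only when the value is zero.

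Some restriction on correlation is needed, as P1 might otherwise read a long run of \Closed{} as overwhelming evidence against P3. \citet{FH26a} use correlation of this kind to sustain a non-Nash outcome.

\begin{claim}\label{claim:exotic}
In the waiting game, let $g_1(x,p)$ be proportional to $1$ for $p\le1/2$ and to $e^{-1/x}$ for $p>1/2$. Then for every $\delta$, the only $\delta$-stable profile is \textup{(\Out, \Closed, \Bad)}.
\end{claim}

\subsection{Two-Player Games and Games of Perfect Information}

In the waiting game, P3's information set can be reached either with or without an unlikely move by P2. This lets a rare event reveal something that matters in every period. The next condition rules this out.

\begin{definition}
The opponents of $i$ \textbf{jointly have perfect recall} if any two nodes in the same information set of an opponent are preceded by the same sequence of information sets and actions of $i$'s opponents.
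\end{definition}

The condition holds for every player in a two-player game and in a game of perfect information. It does not restrict payoffs or how often players move.

\begin{proposition}\label{prop:two}
Suppose that $i$ observes terminal nodes, that $i$'s opponents jointly have perfect recall, and that $i$'s prior is a product of Dirichlet distributions, one for each of their information sets. Then for every $\delta<1$ and every weakly dominated $d\in S_i$,
\[
\lim_{\gamma\to1}\ \sup_{\pi_{-i}}R_i^{\delta,\gamma}(\pi_{-i})(d)=0.
\]
In particular, every $\delta$-stable or patiently stable profile gives $d$ probability zero.
\end{proposition}

Claim \ref{claim:wait} shows that it is not enough to prove that old agents are nearly myopic, so the proof in Appendix \ref{app:two} compares rates. At age $t$, each use of a weakly dominated strategy costs at least a constant times $1/t$. The next $L$ observations from strategies that the agent has often used are worth only a constant times $\sqrt L/t$, because their effects on her beliefs largely cancel. So she expects to use the dominated strategy only $O(\sqrt L)$ times in those $L$ periods.

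Proposition \ref{prop:two} does not extend to correlated priors, even well-behaved ones. In the \emph{two-player waiting game}, P2 makes the moves of both P2 and P3 in Figure \ref{fig:wait}, has perfect information, and receives the sum of their payoffs.

\begin{claim}\label{claim:corr}
In the two-player waiting game, P1 has a prior with a smooth, strictly positive density on $[0,1]^3$ under which every patiently stable profile gives \textup{\Wait} probability one.
\end{claim}

Claims \ref{claim:exotic} and \ref{claim:corr} are proved in Appendix \ref{app:claims}.

\section{Observability and Nash Equilibrium}\label{sec:nash}

We now show that the incentive in the waiting game can override any refinement. Let $G$ be a finite normal-form game with strategy profiles $S=\times_iS_i$, and let $b>0$.

\begin{definition}
The \textbf{side-bet extension} $G^b$ is the following simultaneous-move game.
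\begin{enumerate}
\item A banker chooses \textup{\Good} or \textup{\Bad}. He gets $1$ from \textup{\Bad} and $0$ from \textup{\Good}.
\item A doorkeeper chooses \textup{\Closed} or names a profile $\hat s\in S$. He gets $1$ from \textup{\Closed} and $0$ otherwise.
\item Each player $i$ of $G$ chooses $s_i\in S_i$ and also chooses \textup{\In} or \textup{\Out}. She gets $u_i(s)$. If she chose \textup{\In}, she also wins $b$ against \textup{\Good} and loses $b$ against \textup{\Bad}.
\item Each player $i$ of $G$ always observes all choices other than the banker's. She observes the banker's choice if and only if she chose \textup{\In} or the doorkeeper named a profile with $\hat s_i=s_i$. The two added players observe everything.
\end{enumerate}
\end{definition}

The bet has no effect on the payoff comparison between strategies of $G$. In particular, if $s_i$ is weakly dominated in $G$, then $(s_i,\In)$ and $(s_i,\Out)$ are weakly dominated in $G^b$. The Nash equilibria of $G^b$ are the profiles in which the original players play a Nash equilibrium of $G$ and choose \Out, the doorkeeper chooses \Closed, and the banker chooses \Bad.

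\begin{proposition}\label{prop:nash}
For every finite game $G$ and every $b>0$, a profile of $G^b$ is patiently stable under some non-doctrinaire priors if and only if it is a Nash equilibrium. For each Nash equilibrium, the priors can be taken to be independent across opponents, and uniform for every opponent but the doorkeeper.
\end{proposition}

If the banker's choice were always observed, Proposition 5 of CFH would apply to $G^b$, and no non-doctrinaire prior could sustain a weakly dominated strategy. So the result comes from sometimes hiding one binary choice that has no bearing on payoffs in $G$. For instance, let $G$ be the normal form of an entry game in which fighting hurts both firms. The equilibrium in which the incumbent plans to fight and the entrant stays out is patiently stable, although entrants see the incumbent's plan in every match.

The proof is in Appendix \ref{app:nash}. The chance of a free look at the banker acts as a small bonus for each strategy of $G$. We construct a prior about the doorkeeper under which these bonuses vanish more slowly than sampling error, and favor different equilibrium strategies at different ages. \citet{FKL} show that small payoff perturbations can undo refinements, and \citet{Harsanyi} uses private perturbations to purify mixed equilibria. Here the value of information plays the role of the perturbation, and age plays the role of the private type.

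\section{Conclusion}

CFH show that learning can permit equilibria that strategic stability rejects. The waiting game shows that it can also reject every equilibrium that passes the first test of admissibility, for all boundedly correlated priors and at all rates. An experiment is never completed if it delivers information only after an action that nobody takes, and it can remain worthwhile if it is costly only after the same action.

We have not determined whether Dirichlet priors suffice in Proposition \ref{prop:nash}. Also, Proposition \ref{prop:two} takes lifetimes to infinity at a fixed discount factor, and makes no claim about other orders of limits.

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Omitted Proofs}

We write $\mu[\phi]$ for the integral of $\phi$ against $\mu$, and $\|\cdot\|$ for the $\ell_1$ norm. Values are discounted sums and are not normalized by $1-\lambda$.

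\subsection{Two Lemmas}

The first lemma concerns the one-armed bandit in which \Out{} pays $0$, and \In{} pays $1$ with unknown probability $p$ and $-1$ otherwise. Let $W(\mu)$ be its value at belief $\mu$ and discount factor $\lambda$. Let $r(\mu)=\mu[(2p-1)^+]$ be the expected per-period payoff under perfect information.

Fix a non-doctrinaire density $f$ and a constant $\Lambda\ge1$. Let $\mu_n$ be the belief with density proportional to $(1-p)^nf(p)$. Let $\mathcal M_n$ be the set of beliefs whose density with respect to $\mu_n$ lies in $[1/\Lambda,\Lambda]$. Call $n$ \emph{attainable} at $\lambda$ if $n=0$ or some $\mu\in\mathcal M_{n-1}$ satisfies
\begin{equation}\label{eq:attain}
\mu[1-2p]\le\frac{r(\mu)}{1-\lambda}.
\end{equation}

\begin{lemma}\label{lem:look}
There are $\lambda_0\in[1/2,1)$, $C<\infty$, and $\epsilon_0>0$ such that for every $\lambda\ge\lambda_0$ and every $n$ attainable at $\lambda$:
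\begin{enumerate}
\item[(a)] $n\le C\log\frac1{1-\lambda}$;
\item[(b)] for all $\mu\in\mathcal M_n$ and $\epsilon\in[0,\epsilon_0]$, the belief $\mu^\epsilon$ proportional to $(p+\epsilon)\mu$ satisfies $\lambda W(\mu^\epsilon)>1$.
\end{enumerate}
\end{lemma}

Part (a) is the familiar logarithmic bound on trials of an inferior arm \citep[see][]{Lai}. In part (b), $\mu^0$ is the posterior after one success.

\begin{proof}
Write $r_n=r(\mu_n)$. Since $f$ is strictly positive, $\mu_n((z,z'))^{1/n}\to1-z$ whenever $0\le z<z'\le1$. Hence $\mu_n[p]\to0$ and $r_n^{1/n}\to1/2$. For large $n$ we also have
\[
r_n\ge\mu_{n-1}[(2p-1)^+(1-p)]\ge\tfrac14\big(r_{n-1}-\mu_{n-1}(p>3/4)\big)\ge\tfrac15r_{n-1}.
\]
Here and below, ``large'' does not depend on $\lambda$. For large $n$, the left side of \eqref{eq:attain} is at least $1/2$ and the right side is at most $\Lambda r_{n-1}/(1-\lambda)$. So every large attainable $n$ satisfies
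\begin{equation}\label{eq:H}
H:=\frac{r_n}{1-\lambda}\ge\frac1{10\Lambda}.
\end{equation}
Because $r_n$ decays exponentially, this proves (a) for $\lambda\ge1/2$.

For (b), it suffices to find a policy whose value $F(p)$ at parameter $p$ satisfies
\begin{equation}\label{eq:goal}
\mu[(p+\epsilon)(\lambda F-1)]>0.
\end{equation}
First let $n$ be large and attainable, and put $k=\lceil1.1^n\rceil$. Test the arm by playing \In{} up to $k$ times, and let $X_j$ be the number of successes in the first $j$ plays. Quit for good at the first $j\in[30,k]$ with $X_j<j/4$. If this does not happen, play \In{} forever when $X_k\ge k/2$ and quit otherwise.

Suppose $p\ge1/2$. By Hoeffding's inequality, the first quitting rule applies with probability at most $\sum_{j\ge30}e^{-j/8}<1/4$. Since $X_k\ge k/2$ has probability at least $1/2$, we get $F(p)\ge\lambda^k(2p-1)/(4(1-\lambda))$. By \eqref{eq:H}, $\lambda^{k+1}\ge1-10\Lambda(k+1)r_n\ge1/2$ for large $n$. Thus
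\[
\mu_n[(p+\epsilon)\lambda F^+]\ge H/16.
\]

Suppose $p<1/2$. The test lasts at most $k$ periods, and if $p\le1/8$ its expected length is at most $30+\sum_{j\ge30}e^{-j/32}<50$. The agent plays \In{} forever with probability at most $e^{-k(1-2p)^2/2}$. Since $ze^{-kz^2/2}\le k^{-1/2}$ for all $z\ge0$, the negative part of $F$ satisfies
\[
F^-(p)\le50+k\,\mathbf 1_{\{p>1/8\}}+\frac{k^{-1/2}\,\mathbf 1_{\{p>0.49\}}+e^{-k/5000}}{1-\lambda}.
\]
Now $1.1\cdot7/8<1$ and $0.51/\sqrt{1.1}<1/2$. So $k\mu_n(p>1/8)\to0$, and $k^{-1/2}\mu_n(p>0.49)+e^{-k/5000}=o(r_n)$. With $\mu_n[p]\to0$ and \eqref{eq:H}, this gives, for $\epsilon\le1$,
\[
\mu_n[(p+\epsilon)(1+F^-)]\le51\epsilon+o(1)H,
\]
where $o(1)$ vanishes as $n\to\infty$, uniformly in $\lambda$. For $\mu\in\mathcal M_n$, the left side of \eqref{eq:goal} is therefore at least $H/(16\Lambda)-51\Lambda\epsilon-o(1)H$. Take $\epsilon_0=1/(20000\Lambda^3)$, so that $51\Lambda\epsilon\le H/(32\Lambda)$ by \eqref{eq:H}. Then \eqref{eq:goal} holds for all attainable $n\ge n_0$, where $n_0$ does not depend on $\lambda$.

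For $n<n_0$, play \In{} a fixed number $k$ of times, and continue forever if and only if $X_k\ge k/2$. As $\lambda\to1$, $(1-\lambda)(\lambda F(p)-1)$ converges uniformly to $(2p-1)\Pr_p[X_k\ge k/2]$, which is within $k^{-1/2}$ of $(2p-1)^+$. Since $\mu[(p+\epsilon)(2p-1)^+]\ge r_n/(2\Lambda)$, choosing $k$ large and then $\lambda_0$ close to $1$ gives \eqref{eq:goal} for all $n<n_0$.
\end{proof}

The second lemma says that most agents predict their own observations well. It is a standard relative entropy argument, as in \citet{Gossner}.

\begin{lemma}\label{lem:predict}
Fix a non-doctrinaire prior for role $i$ and an integer $L$. Draw an agent at random from a population that faces $\pi_{-i}$. Consider the total variation distance between the true and the predicted distribution of her next $L$ observations, given her history and assuming she survives. Its expectation tends to $0$ as $\gamma\to1$, uniformly over $\pi_{-i}$ and over policies.
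\end{lemma}

\begin{proof}
Let $\Theta$ be the set of opponent behavior profiles, and let $\theta\in\Theta$ be equivalent to $\pi_{-i}$. Fix $\eta\in(0,1)$. The prior mass of $(1-\eta)\theta+\eta\Theta$ is positive and continuous in $\theta$, so it is at least some $c_\eta>0$. Every profile in this set gives each observation at least $(1-\eta)^D$ times its true probability, where $D$ is the number of opponent information sets.

Let $\kappa_t\ge0$ be the expected Kullback--Leibler divergence between the true and predicted distributions of the observation at age $t$. By the chain rule, $\sum_{t<T}\kappa_t\le-\log c_\eta-TD\log(1-\eta)$ for all $T$. Summing by parts,
\[
(1-\gamma)\sum_t\gamma^t\kappa_t\le-(1-\gamma)\log c_\eta-D\log(1-\eta).
\]
Since $\eta$ is arbitrary, the left side tends to $0$ uniformly. The average divergence for $L$ observations is at most $L\gamma^{-L}$ times the left side, and Pinsker's inequality completes the proof.
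\end{proof}

\subsection{Proof of Proposition \ref{prop:wait}}\label{app:wait}

\begin{proof}
\Closed{} maximizes P2's payoff against every profile, and is strictly better than \Open{} at every full-support belief. So P2s always play \Closed, and likewise P3s always play \Bad. A P1 history that occurs in a steady state therefore records some number $m$ of plays of \Wait{} followed by \Closed, some number $n$ of plays of \In{} followed by \Bad, and possibly some plays of \Out. The posterior density is proportional to $(1-x)^m(1-p)^ng_1(x,p)$.

Suppose $g_1/(f_0f)$ takes values in $[c_-,c_+]$ with $c_->0$. Apply Lemma \ref{lem:look} to $f$ and $\Lambda=c_+/c_-$, and let $\lambda\ge\lambda_0$. The marginal on $p$ of the posterior lies in $\mathcal M_n$. This remains true if the posterior is first reweighted by $x$.

Let $V$ be the agent's value at such a history. Playing \Out{} forever shows that $V\ge0$. At parameters $(x,p)$, no strategy has expected payoff above $(2p-1)^+$. So if \In{} is optimal and $\mu$ is the marginal on $p$, then
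\[
0\le V\le\mu[2p-1]+\frac{\lambda\, r(\mu)}{1-\lambda},
\]
and $n+1$ is attainable. It follows that $n$ is attainable at every history that occurs.

Consider the policy that plays \Wait{} once, solves the one-armed bandit optimally after (\Open, \Good), and plays \Out{} forever otherwise. After (\Open, \Good), the marginal on $p$ is $\tilde\mu^0$ for some $\tilde\mu\in\mathcal M_n$. By Lemma \ref{lem:look}(b),
\[
V\ge\E[xp]\,\big(-1+\lambda W(\tilde\mu^0)\big)>0,
\]
where the expectation is under the posterior. \Out{} pays $0$ and leaves beliefs unchanged, so it yields $\lambda V<V$ and is never played.

By Lemma \ref{lem:look}(a) and $\lambda\le\gamma$, an agent plays \In{} at most $C\log\frac1{1-\gamma}$ times in her life. So $\pi_1(\In)\le C(1-\gamma)\log\frac1{1-\gamma}$, and all other P1s play \Wait.
\end{proof}

\subsection{Proofs of Claims \ref{claim:exotic} and \ref{claim:corr}}\label{app:claims}

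\begin{proof}[Proof of Claim \ref{claim:exotic}]
As above, P2s play \Closed{} and P3s play \Bad. Let $\omega$ be the measure with density $(1-x)^m(1-p)^n$ times the function in the claim. Since $(1-x)^me^{-1/x}\le e^{-2\sqrt m}$,
\[
\omega[(2p-1)^+]\le2^{-n}e^{-2\sqrt m},\qquad
\omega[xp]\ge\frac{2^{-n}}{8(m+1)(m+2)},\qquad
\omega[(1-2p)^+]\ge\frac{(3/4)^n}{8(m+1)}.
\]
The agent's value is nonnegative, and her future per-period payoffs are at most $(2p-1)^+$ in expectation. So \Wait{} is optimal only if $\omega[xp]\le\omega[(2p-1)^+]/(1-\delta)$, which bounds $m$ independently of $n$ and $\gamma$. Similarly, \In{} is optimal only if $\omega[(1-2p)^+]\le\omega[(2p-1)^+]/(1-\delta)$, which bounds $n$ independently of $m$ and $\gamma$. Hence the shares of both strategies vanish as $\gamma\to1$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:corr}]
P2s always play \Closed{} after \Wait{} and \Bad{} after \In. Let $x$ be the probability of \Open, $p$ that of \Good{} after \In, and $q$ that of \Good{} after \Open. Apply Lemma \ref{lem:look} with $f$ uniform and $\Lambda=1$, and let $\epsilon=\epsilon_0$.

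Let $x$ and $p$ be independent and uniform. Given them, let $q$ have density proportional to $e^{\zeta(p)q}$ on $[0,1]$, where $\zeta(p)$ is chosen so that the mean of $q$ is $(p+\epsilon)/(1+2\epsilon)$. These means lie in a compact subset of $(0,1)$, so $\zeta$ is smooth on $[0,1]$, and the joint density is smooth and strictly positive on $[0,1]^3$.

At a history with $n$ plays of \In, the marginal on $p$ is $\mu_n$, and observing (\Open, \Good) turns it into $\mu_n^\epsilon$. The proof of Proposition \ref{prop:wait} now applies with $\E[xq]$ in place of $\E[xp]$ and $\mu_n^\epsilon$ in place of $\tilde\mu^0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

Fix $\delta$ and $d$. The constants $c,C>0$ below depend only on the game, the prior, and $\delta$, and may change from line to line.

Let $(\alpha_{ha})_a$ be the Dirichlet parameters at the opponent information set $h$. At a given history, let $n_{ha}$ be the number of times that action $a$ has been observed at $h$, and put
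\[
n_h=\sum_an_{ha},\qquad A_h=n_h+\sum_a\alpha_{ha},\qquad \beta_h(a)=\frac{n_{ha}+\alpha_{ha}}{A_h}.
\]
The posterior is a product of Dirichlet distributions with means $\beta_h$, and the expected payoff of $s\in S_i$ is $u_i(s,\beta)$.

By joint perfect recall, $h$ is preceded by a unique sequence $(h_1,a_1),\dots,(h_{l-1},a_{l-1})$ of opponent moves. Write $h_l=h$; the sets $h_1,\dots,h_l$ are distinct. Let $\rho_h(\theta)=\prod_{j<l}\theta_{h_j}(a_j)$. Under the posterior, $\rho_h(\theta)$ is independent of $\theta_h$ and has mean $\rho_h:=\rho_h(\beta)$. Regrouping the denominators gives
\begin{equation}\label{eq:tele}
\frac{\rho_h}{A_h}=\frac1{A_{h_1}}\prod_{j<l}\frac{n_{h_ja_j}+\alpha_{h_ja_j}}{A_{h_{j+1}}}.
\end{equation}
We first bound the cost of $d$ from below.

\begin{lemma}\label{lem:cost}
At every history of length $t$, $\max_su_i(s,\beta)-u_i(d,\beta)\ge c/(t+1)$.
\end{lemma}

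\begin{proof}
We use the sequence form \citep{vS}. A \emph{realization plan} assigns nonnegative weights to the opponents' sequences, with weight $1$ on the empty sequence, so that the weight of the sequence preceding each $h$ is the sum of the weights of its extensions at $h$. Every behavior profile generates a realization plan, every plan is generated by a behavior profile, and $i$'s payoff is linear in the plan.

Let $y$ be the plan generated by $\beta$. We have $n_{h_1}\le t$ and $n_{h_{j+1}}\le n_{h_ja_j}$, so \eqref{eq:tele} gives $\rho_h/A_h\ge c/(t+1)$. Since $\rho_h\beta_h(a)\ge\alpha_{ha}\rho_h/A_h$, every coordinate of $y$ is at least $\eta=c'/(t+1)$ for a constant $c'\in(0,1)$.

Let $\sigma$ weakly dominate $d$, and let $\bar y$ be the plan of a pure profile against which $\sigma$ does strictly better. Then $y'=(y-\eta\bar y)/(1-\eta)$ is a realization plan, so $\sigma$ does at least as well as $d$ against $y'$. Hence the advantage of $\sigma$ against $y$ is at least $\eta$ times its advantage against $\bar y$.
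\end{proof}

Say that $s\in S_i$ \emph{allows} $h$ if $h$ is reached when $s$ is played against some profile. For $K\ge1$, call $s$ \emph{$K$-familiar} at a history of length $t$ if $\rho_h/A_h\le K/(t+1)$ for every $h$ that $s$ allows.

\begin{lemma}\label{lem:window}
Fix $K$, $L$, and a history of length $t\ge L$. Let $\tau$ be the smaller of $L$ and the first $j\ge0$ such that the strategy played at age $t+j$ was not $K$-familiar at age $t$. Let $Z$ be the number of $j<\tau$ such that $d$ is played at age $t+j$. Then the agent's own expectation at age $t$ satisfies $\hat\E[Z]\le CK^{3/2}\sqrt L$.
\end{lemma}

\begin{proof}
We begin by bounding myopic losses by increments of the value, as in \citet{RSV}. Let $V_j$ be the agent's value at age $t+j$, and let $\hat\E_j$ be her expectation at that age. She can always ignore an observation. So $\hat\E_j[V_{j+1}]\ge V_j$, and $V_j$ is at least the best myopic payoff plus $\lambda V_j$. But $V_j$ equals the myopic payoff of the strategy she plays plus $\lambda\hat\E_j[V_{j+1}]$. Her myopic loss is thus at most $\hat\E_j[V_{j+1}]-V_j$. Summing up to the stopping time $\tau$, and using Lemma \ref{lem:cost} and $L\le t$,
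\begin{equation}\label{eq:loss}
\frac{c\,\hat\E[Z]}{t+1}\le\hat\E[V_\tau]-V_0.
\end{equation}

It remains to bound the right side. From now on, $A_h$, $\beta_h$, and $\rho_h$ refer to age $t$. If $F(\theta)$ is the value of any fixed policy against $\theta$, then
\begin{equation}\label{eq:lip}
|F(\theta')-F(\theta)|\le C\sum_h\rho_h(\theta)\,\|\theta'_h-\theta_h\|.
\end{equation}
To see this, couple the actions drawn from $\theta_h$ and $\theta'_h$ maximally, independently across $h$ and across periods. In each period, the chance that two histories which have agreed so far separate is at most the sum in \eqref{eq:lip}. The bound follows because $\sum_j(j+1)\lambda^j\le(1-\delta)^{-2}$.

Let $\Delta_h$ be the vector of action counts at $h$ in the $\tau$ new observations, and let $k_h$ be their sum. Holding these fixed, we couple the two posteriors. Draw $\theta$ from the posterior at age $t$. If $k_h=0$, put $\theta'_h=\theta_h$. Otherwise draw independent variables $w_h\sim\mathrm{Beta}(k_h,A_h)$ and $\psi_h\sim\mathrm{Dirichlet}(\Delta_h)$, the latter supported on the observed actions, and put $\theta'_h=(1-w_h)\theta_h+w_h\psi_h$. By the representation of Dirichlet vectors as normalized Gamma variables, $\theta'$ is distributed as the posterior at age $t+\tau$.

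The mean of $w_h$ is at most $k_h/A_h$. A Dirichlet vector with total parameter $A$ has expected distance at most $C/\sqrt A$ from its mean. Applying \eqref{eq:lip} to the policy that is optimal at age $t+\tau$ therefore gives
\begin{equation}\label{eq:gain}
V_\tau-V_0\le C\sum_h\frac{\rho_h}{A_h}\Big(\sqrt{k_h}+\|\Delta_h-k_h\beta_h\|+\frac{k_h}{\sqrt{A_h}}\Big).
\end{equation}

The agent regards the new observations as generated by a profile $\theta^\circ$ drawn from her posterior at age $t$. Given $\theta^\circ$, the vector $\Delta_h-k_h\theta_h^\circ$ is a stopped martingale with at most $L$ bounded increments, so its expected norm is at most $C\sqrt L$. Also $\hat\E[k_h\mid\theta^\circ]\le L\rho_h(\theta^\circ)$, and this bound is independent of $\theta_h^\circ$. So $\hat\E[k_h\|\theta_h^\circ-\beta_h\|]\le CL\rho_h/\sqrt{A_h}$. The term in parentheses in \eqref{eq:gain} thus has expectation at most $C(\sqrt L+L\rho_h/\sqrt{A_h})$.

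This term is zero unless $h$ is allowed by a $K$-familiar strategy. In that case $\rho_h/A_h\le K/(t+1)$, and $L\rho_h/\sqrt{A_h}\le L\sqrt{\rho_h/A_h}\le\sqrt{KL}$. Hence $\hat\E[V_\tau]-V_0\le CK^{3/2}\sqrt L/(t+1)$, and \eqref{eq:loss} gives the result.
\end{proof}

\begin{lemma}\label{lem:familiar}
For all $\eta,\epsilon>0$ there is $K$ with the following property. For every age $t$, policy, and $\pi_{-i}$, with true probability at least $1-\epsilon$, every strategy that has been played at least $\eta(t+1)$ times before age $t$ is $K$-familiar at age $t$.
\end{lemma}

\begin{proof}
Generate opponents' play by drawing, in each period, independent actions at all their information sets from a behavior profile equivalent to $\pi_{-i}$. Fix $s$ and an $h$ that $s$ allows, with $h_1,\dots,h_l$ and $a_1,\dots,a_{l-1}$ as in \eqref{eq:tele}. For $j<l$, let $E_j$ be the event that a period's draws at $h_1,\dots,h_j$ are $a_1,\dots,a_j$, and let $y_j$ be its probability. Action $a_j$ is observed at $h_j$ only on $E_j$. When $s$ is played, $h_1$ is always reached, and $h_{j+1}$ is reached on $E_j$.

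Put $N=\lceil\eta(t+1)\rceil$. Let $B_j$ count the occurrences of $E_j$ in the first $N$ plays of $s$, adding independent draws if $s$ is played fewer than $N$ times. Then $B_j$ is binomial with parameters $(N,y_j)$. If $y_j>0$, we have $\E[1/(B_j+1)]\le1/(Ny_j)$ and $\E[n_{h_ja_j}]\le ty_j$. By Markov's inequality, for any $\epsilon'>0$, with probability at least $1-2\epsilon'$,
\[
n_{h_ja_j}\le\frac{ty_j}{\epsilon'}\le\frac{B_j+1}{\eta\,\epsilon'^2}.
\]
This also holds if $y_j=0$. If $s$ has been played at least $\eta(t+1)$ times, then $B_j\le n_{h_{j+1}}$ and $A_{h_1}\ge\eta(t+1)$. When the display holds for all $j<l$, \eqref{eq:tele} then bounds $(t+1)\rho_h/A_h$ by a constant that depends only on $\eta$, $\epsilon'$, the game, and the prior. Take $\epsilon'$ small and apply a union bound over $s$, $h$, and $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Fix $\epsilon\in(0,1)$ and put $J=\lceil|S_i|/\epsilon\rceil$. Starting from $\eta_1=1$, define the following for $j=1,\dots,J$. Let $K_j$ be given by Lemma \ref{lem:familiar} for the pair $(\epsilon\eta_j,\epsilon)$. Choose $L_j$ so that the bound in Lemma \ref{lem:window} for $(K_j,L_j)$ is at most $\epsilon L_j$. Put $\eta_{j+1}=\min\{\eta_j/2,\ \epsilon/(|S_i|L_j)\}$. None of these numbers depends on $\gamma$ or $\pi_{-i}$.

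Now fix $\gamma$ and $\pi_{-i}$, and write $T=1/(1-\gamma)$. Generate an infinite history, and independently draw an age $t$ with probability $(1-\gamma)\gamma^t$. Let $N_s$ be the number of plays of $s$ before age $t$. For each $s$, the events $\{\eta_{j+1}T\le N_s<\eta_jT\}$ are disjoint across $j$. So for some $j\le J$, the probability that this event occurs for some $s$ is at most $\epsilon$. Fix this $j$, write $K=K_j$ and $L=L_j$, and consider the following events.
\begin{enumerate}
\item[(i)] Either $t<L$ or $t+1>T/\epsilon$. This has probability at most $L/T+\epsilon$.
\item[(ii)] Some $N_s$ lies in $[\eta_{j+1}T,\eta_jT)$. This has probability at most $\epsilon$.
\item[(iii)] We have $t+1\le T/\epsilon$, and some $s$ with $N_s\ge\eta_jT$ is not $K$-familiar. By Lemma \ref{lem:familiar}, this has probability at most $\epsilon$.
\item[(iv)] Some $s$ with $N_s<\eta_{j+1}T$ is played at one of the ages $t,\dots,t+L-1$. These ages then include one of the first $\eta_{j+1}T+1$ plays of $s$. On any history, this happens for at most $L|S_i|(\eta_{j+1}T+1)$ values of $t$, so the probability is at most $\epsilon+L|S_i|/T$.
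\end{enumerate}
Outside these events $\tau=L$, so $Z$ equals the number $Y$ of plays of $d$ at ages $t,\dots,t+L-1$. By Lemmas \ref{lem:predict} and \ref{lem:window}, the true expectation of $Z\mathbf 1_{\{t\ge L\}}/L$ is at most $\epsilon+o(1)$ as $\gamma\to1$. Also, for each $k<L$, the probability that $d$ is played at age $t+k$ is at least $R_i^{\delta,\gamma}(\pi_{-i})(d)-k/T$. Therefore
\[
R_i^{\delta,\gamma}(\pi_{-i})(d)\le\frac{\E[Y]}L+\frac LT\le5\epsilon+o(1).
\]
The $o(1)$ term is uniform in $\pi_{-i}$, because $L$ takes one of finitely many values. Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nash}}\label{app:nash}

The added players have strictly dominant strategies, so they always play \Closed{} and \Bad. Let $x$ be the probability that the doorkeeper does not play \Closed, and let $p$ be the probability of \Good.

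\begin{proof}[Proof that patiently stable profiles are Nash equilibria]
Fix non-doctrinaire priors and $\delta$. For an agent in an original role, let $\bar x$ and $\bar p$ be the posterior means of $x$ and $p$, and let $C$ bound the range of her stage payoffs.

Suppose her policy prescribes $(s_i,\In)$. She could instead play $(s_i,\Out)$ and continue as though she had played \In{} and seen \Bad. This gains $b(1-2\bar p)$ now and loses at most $C\bar p/(1-\delta)$ later. So she plays \In{} only if $\bar p$ exceeds a positive constant that does not depend on $\gamma$. Her prediction of her next observation is then wrong by at least this constant. By Lemma \ref{lem:predict}, the share who play \In{} vanishes as $\gamma\to1$.

Suppose her policy prescribes $(s_i,\Out)$. Switching to $(s_i',\Out)$ leaves her information unchanged when the doorkeeper plays \Closed. So the myopic gain from the switch is at most $C\bar x/(1-\delta)$. By Lemma \ref{lem:predict}, both $\bar x$ and the error in her prediction of $s_{-i}$ vanish in probability. Thus every strategy with a positive limiting share is a best response to the limit profile. So $\delta$-stable profiles are Nash equilibria, and so are their limits.
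\end{proof}

\begin{proof}[Proof that Nash equilibria are patiently stable]
If $|S|=1$, then $G^b$ has one Nash equilibrium, and the result follows from the first part and existence. So let $|S|\ge2$, and fix a Nash equilibrium $\sigma^*$ of $G$. List the pure profiles in its support as $s^1,\dots,s^m$, with probabilities $q_1,\dots,q_m$, and extend the list by setting $s^{l+m}=s^l$. All priors will be independent across opponents and uniform, except for the original players' prior $\xi$ about the doorkeeper.

\medskip\noindent\emph{Step 1: a family of priors.}
We tune the weights of a mixture so that the posterior visits its components in turn, in the spirit of \citet{Freedman}. Describe the doorkeeper's strategy by $x$ and the conditional distribution $w\in\Delta(S)$ of the profile he names. Let $x(s_i)=x\cdot w(\{\hat s:\hat s_i=s_i\})$ be the chance that $s_i$ earns a free look at the banker.

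For $l\ge1$, let $I_l=(2^{-l},2^{1-l}]$, and choose an integer $L_l$ with $(1+2^{-l-2})^{L_l}\ge100$. Put $t_0=L_0=0$, and take any integers $t_1,t_2,\dots$ with
\begin{equation}\label{eq:space}
t_l-t_{l-1}\ge L_{l-1}+L_l .
\end{equation}
Let $P_l(t)=c_l\int_{I_l}(1-x)^tdx$, where $c_1=1$ and $c_{l+1}$ is determined by $P_{l+1}(t_l)=P_l(t_l)$. Under $\xi$, the density of $x$ on $I_l$ is proportional to $c_l$. Given $x\in I_l$, $w$ has a fixed Dirichlet distribution whose mean puts weight $3/4$ on $s^l$. Let $\xi_t$ be the posterior after $t$ observations of \Closed.

The ratio $P_l(t+1)/P_l(t)$ is one minus the mean of $x$ under a nonincreasing density on $I_l$. This mean lies between the left endpoint and the midpoint of $I_l$. So when $t$ rises by one, $P_{l+1}(t)/P_l(t)$ grows by a factor of at least
\[
\frac{1-\frac34\,2^{-l}}{1-2^{-l}}\ge1+2^{-l-2}.
\]
Let $\mathcal T_l=[t_{l-1}+L_{l-1},\ t_l-L_l]$. By the choice of $L_l$ and \eqref{eq:space}, $P_{l'}(t)\le100^{-|l'-l|}P_l(t)$ for all $l'$ and all $t\in\mathcal T_l$. Since $0\in\mathcal T_1$, the density is integrable, and $\xi$ is a non-doctrinaire prior. For $t\in\mathcal T_l$ and $s_i\ne s_i^l$, we also get
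\begin{equation}\label{eq:bonus}
\xi_t[x^2]\le5\cdot4^{-l},\qquad \xi_t[x(s_i^l)-x(s_i)]\ge\tfrac14\,2^{-l}.
\end{equation}
The first bound follows by summing $4^{1-l'}100^{-|l'-l|}$ over $l'$. For the second, $I_l$ contributes at least $\frac12\,2^{-l}\xi_t(I_l)$, the other intervals subtract at most $2(\frac1{49}+\frac1{199})2^{-l}\xi_t(I_l)$, and $\xi_t(I_l)\ge0.98$.

\medskip\noindent\emph{Step 2: the choice of ages and lifetimes.}
For $k\ge0$, put $\eta_k=4^{-(k+1)m}$. Agents always observe the other original players and have uniform priors about them. So by Chebyshev's inequality there is an age $M_k$ such that, at each age $t\ge M_k$ and whatever the true profile, an agent's prediction of $s_{-i}$ is within $\eta_k$ of the truth with probability at least $1-\eta_k$. Call such a prediction \emph{accurate}.

Suppose $t_0,\dots,t_{km}$ have been chosen. For $j=1,\dots,m$, put
\[
t_{km+j}=\left\lceil\frac{\log\big(1-(1-\eta_k)(q_1+\dots+q_j)\big)}{\log\gamma_k}\right\rceil .
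\]
As $\gamma_k\to1$, these integers eventually satisfy \eqref{eq:space}, and the population share of the ages in $\mathcal T_{km+j}\cap[M_k,\infty)$ tends to $(1-\eta_k)q_j$. Choose $\gamma_k\ge1-\eta_k$ so that \eqref{eq:space} holds and each of these shares is at least $q_j-2\eta_k$. This defines $\xi$ and $(\gamma_k)$, neither of which depends on $\delta$.

\medskip\noindent\emph{Step 3: the value of a free look.}
Apply Lemma \ref{lem:look} with $f$ uniform and $\Lambda=1$. Fix $\delta>\lambda_0$, and let $k$ be large enough that $\lambda=\delta\gamma_k\ge\lambda_0$. An agent's posterior is a product of a belief $\nu$ about the other original players, a belief $\xi'$ about the doorkeeper, and a belief $\mu$ about $p$. Let $U(\nu)$ be her value from playing $G$ alone. Her value in $G^b$ satisfies
\begin{equation}\label{eq:sep}
0\le V(\nu,\xi',\mu)-U(\nu)-bW(\mu)\le\frac{b\,\xi'[x]}{(1-\delta)^2}.
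\end{equation}
The lower bound is attained by solving the two problems separately. For the upper bound, note that by independence no policy earns more than $U(\nu)$ from $G$. Compare its bets with those it would make if the doorkeeper always played \Closed. The latter form a randomized policy for the one-armed bandit, so they earn at most $bW(\mu)$. The two bets differ $j$ periods from now with probability at most $j\,\xi'[x]$, which gives \eqref{eq:sep}.

On histories that occur, $\xi'=\xi_t$ and $\mu=\mu_n$, where $n$ is the number of past bets. If betting is optimal, then
\[
U(\nu)\le V\le U(\nu)+b\mu_n[2p-1]+\frac{b\lambda\,r(\mu_n)}{1-\lambda},
\]
so $n+1$ is attainable. Hence $n$ is always attainable, and $n\le N:=C\log\frac1{1-\delta}$.

Let $B$ be the expected value of $W$ after one more observation of the banker. By Lemma \ref{lem:look}(b), $B\ge\mu_n[p]\,W(\mu_n^0)\ge1/(N+2)$. Since $\mu_n[2p-1]\le0$, we have $W(\mu_n)=\max\{0,\ \mu_n[2p-1]+\lambda B\}\le\lambda B$. Therefore
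\begin{equation}\label{eq:v}
B-W(\mu_n)\ge v:=\frac{1-\delta}{N+2}>0 .
\end{equation}

Let $t\in\mathcal T_l$, and compare $(s_i^l,\Out)$ with $(s_i,\Out)$ for $s_i\ne s_i^l$, each followed by optimal play. If the doorkeeper plays \Closed, the two lead to the same posterior. If he names a profile, apply \eqref{eq:sep} to the new posterior. The new mean of $x$, weighted by the probability of each named profile and summed over these profiles, equals $\xi_t[x^2]$. By \eqref{eq:bonus} and \eqref{eq:v}, the advantage of $(s_i^l,\Out)$ is thus at least
\begin{equation}\label{eq:adv}
u_i(s_i^l,\nu)-u_i(s_i,\nu)+\frac{\lambda_0bv}4\,2^{-l}-\frac{5b}{(1-\delta)^2}\,4^{-l},
\end{equation}
where $u_i(\cdot,\nu)$ is the expected payoff in $G$.

\medskip\noindent\emph{Step 4: steady states.}
Let $\Pi_k$ be the compact convex set of profiles in which the added players play \Closed{} and \Bad, and each original player's strategy is within $\eta_k^{3/4}$ of $(\sigma_i^*,\Out)$. Suppose opponents are drawn from a profile in $\Pi_k$. Consider an agent whose prediction is accurate and whose age is in $\mathcal T_l$, where $km<l\le(k+1)m$.

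Since $s_i^l$ is a best response to $\sigma_{-i}^*$, the payoff difference in \eqref{eq:adv} is at least $-C'\eta_k^{3/4}$, where $C'$ depends only on $G$. Also, $2^{-l}\ge\eta_k^{1/2}$ and $4^{-l}\le4^m\eta_k$. So \eqref{eq:adv} is positive for large $k$, and the agent plays $(s_i^l,\Out)$ unless she bets. The share who bet is at most $N(1-\gamma_k)\le N\eta_k$.

By Step 2, the aggregate response therefore gives each $(s_i,\Out)$ a share of at least $\sigma_i^*(s_i)-(2m+1+N)\eta_k$. For large $k$ it maps $\Pi_k$ into itself, so by Brouwer's theorem $\Pi_k$ contains a steady state for $(\delta,\gamma_k)$. As $k\to\infty$, the sets $\Pi_k$ shrink to the given Nash equilibrium. This equilibrium is thus $\delta$-stable for every $\delta>\lambda_0$ under the same priors, and hence patiently stable.
\end{proof}

\end{document}
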